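# ℓ¹-regularization of the Calderón problem: rates without source conditions, and the meaning of a curious smoothness condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence rates for the ℓ¹-regularization of nonlinear equations with nearly sparse solutions are usually derived from a range condition on the unit sequences and a structural nonlinearity condition. We study the Calderón problem for the Schrödinger equation in a bounded Lipschitz domain of dimension $d\ge2$, with a nonnegative potential that is supported in a cube and expanded in the cosine basis. Here neither hypothesis is needed. For every nonzero solution $x^\dagger\in\ell^1$ the discrepancy principle yields an error of order $\sum_k\min\{|x_k^\dagger|,e^{\rho|k|}\delta\}$, where $\delta$ is the noise level and $\rho$ is any number exceeding the circumradius of the domain. The rate is thus linear for sparse solutions and of Hölder type for exponentially decaying components. On classes with prescribed decay no method does better, apart from the value of $\rho$. We also show that the range condition forces the potential to be real-analytic in the cube. Conversely, it holds if the cube is the whole domain and the potential is holomorphic in a sufficiently large polydisc. On bounded classes of such holomorphic potentials every Fourier coefficient depends Lipschitz continuously on the data.

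**MSC2010 subject classification:** 47J06, 65J20, 35R30, 35A20

**Keywords:** Nonlinear ill-posed problems, ℓ¹-regularization, Calderón problem, convergence rates, solution decay, variational inequalities, source conditions, real analyticity.

## 1 Introduction

Many identification problems become nonlinear ill-posed equations

$$F(x)=y,\qquad x\in\mathcal D(F)\subseteq\ell^1,\quad y\in Y, \tag{1.1}$$

once the unknown function is expanded in a basis. Here $Y$ is a Banach space, and instead of $y=F(x^\dagger)$ one knows data $y^\delta$ with $\|y^\delta-y\|_Y\le\delta$. If few components of $x^\dagger$ are expected to matter, it is natural to approximate $x^\dagger$ by a minimizer $x_\alpha^\delta$ of

$$\frac1p\|F(x)-y^\delta\|_Y^p+\alpha\|x\|_{\ell^1}\to\min,\qquad x\in\mathcal D(F), \tag{1.2}$$

where $\alpha>0$ and $1\le p<\infty$.

Boţ and Hofmann [5] obtained *convergence rates* for (1.2) when $x^\dagger$ is not sparse, extending results of Grasmair [15] and of Burger, Flemming and Hofmann [7]. They use the *smoothness condition*

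$$e_k=(F'(x^\dagger))^*f_k,\qquad f_k\in Y^*,\quad\text{for all }k, \tag{1.3}$$

on the unit sequences $e_k$, which they call curious, and the *nonlinearity condition*

$$\|F'(x^\dagger)(x-x^\dagger)\|_Y\le\sigma(\|F(x)-F(x^\dagger)\|_Y) \tag{1.4}$$

on a ball of $\ell^1$, with a concave index function $\sigma$. Their rate balances the tail $\sum_{k>n}|x_k^\dagger|$ against $\sigma(\delta)\sum_{k\le n}\|f_k\|_{Y^*}$. They point out that (1.3) describes the smoothness of $x^\dagger$ only implicitly, and they ask for rates when it is violated.

For *linear* operators both matters are now well understood. Condition (1.3) concerns the basis alone [4], it can fail [13], and injectivity together with weak\*-to-weak continuity can replace it [12]. For nonlinear operators, Miller and Hohage [24] obtain sharp results under a two-sided Lipschitz estimate in a weighted $\ell^2$-norm. The general existence theorem for variational inequalities in [11] gives no explicit rate. Two questions therefore remain for concrete nonlinear problems without such an estimate. What does (1.3) say about the solution? And which rates hold without (1.3) and (1.4)?

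We address both for the *Calderón problem* of finding the potential $q$ in $\Delta v=qv$ from the Dirichlet-to-Neumann map $\Lambda_q$. Uniqueness goes back to Sylvester and Uhlmann [25] and, in the plane, to Bukhgeim [6]. Under finite smoothness the stability is logarithmic and no better [2, 23]. Accordingly, the variational inequality verified by Hohage and Weidling [17] for the related scattering problem gives logarithmic rates. The rates for impedance tomography in [19, 20] rest on assumed source conditions.

Better stability is known on smaller classes. For $d\ge3$ and trigonometric polynomials of known degree $N$, Alberti and Santacesaria [1] proved Lipschitz stability with a constant $\exp(CN^{d/2+\varepsilon})$. For two bounded potentials with periodic real-analytic difference, Liimatainen, Salo and Trad [22] bound the low Fourier modes of the difference by $\exp(-c(\log(1/\delta))^{2/d})$. They reach a Hölder estimate when the modes decay like $\exp(-c|k|^{d/2})$. Such estimates restrict both potentials or their difference. They do not apply to (1.2), where the competitor is an arbitrary admissible element of $\ell^1$.

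We consider nonnegative potentials supported in a cube and expanded in the cosine basis, in any dimension $d\ge2$. Our first main result is that the discrepancy principle gives, for *every* $x^\dagger\ne0$ in $\mathcal D(F)$,

$$\|x_\alpha^\delta-x^\dagger\|_{\ell^1}=O\Big(\sum_k\min\{|x_k^\dagger|,\,e^{\rho|k|}\delta\}\Big)\qquad\text{as }\delta\to0. \tag{1.5}$$

Here $\rho$ is any number larger than the circumradius of the domain. No source, nonlinearity or smallness condition is imposed. The rate is $O(\delta)$ for sparse solutions and of Hölder type for any exponential decay, although the method knows neither the support nor the decay. The exponential factor cannot be avoided by any method.

Our second main result is that (1.3) is a condition of *real analyticity*. If it holds for the constant basis function alone, then the potential, a priori merely bounded, is real-analytic in the cube. Conversely, if the cube is the whole domain, it holds for potentials that extend holomorphically far enough.

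The proofs use exponentially growing solutions [8, 25]. As in [1, 22], their remainders are treated as a perturbation of the Fourier transform. The new point is that the remainders belonging to *all* frequencies have one common summable majorant. This yields a nonlinear and quantitative counterpart of the approximate range condition in [12].

Section 2 contains the model and five lemmas. In Section 3 we prove (1.5) and the lower bound, and discuss examples. Section 4 deals with condition (1.3), and Section 5 lists what remains open.

## 2 Model assumptions and five technical lemmas

**Assumption 2.1**

(a) $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded Lipschitz domain whose closure lies in $B:=\{s\in\mathbb R^d:|s|<\rho\}$.

(b) $Y$ is the space of bounded linear operators between the real spaces $H^{1/2}(\partial\Omega)$ and $H^{-1/2}(\partial\Omega)$. For $q$ in the cone $L^\infty_+(\Omega)$ of nonnegative bounded functions, $v_q^g\in H^1(\Omega)$ solves $\Delta v=qv$ with trace $g$, and $\Lambda_q\in Y$ maps $g$ to the normal derivative of $v_q^g$.

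(c) $\Omega$ contains a cube $Q=s^0+(0,\pi)^d$, where $Q=\Omega$ is allowed. Sequences in $\ell^1$ are real and indexed by $k\in\mathbb N_0^d$. We put
$$u_k(s):=\mathbf 1_Q(s)\prod_{i=1}^d\cos\big(k_i(s_i-s_i^0)\big),\qquad Lx:=\sum_kx_ku_k .$$

(d) $\mathcal D(F):=\{x\in\ell^1:Lx\ge0\}$ and $F(x):=\Lambda_{Lx}$.

Since the origin can be moved, every $\rho$ larger than the circumradius of $\Omega$ is admissible. As $\|Lx\|_{L^\infty}\le\|x\|_{\ell^1}$, error bounds in $\ell^1$ are also uniform bounds for the potential. Constants $C$ may change from line to line. They depend on $\Omega,Q,\rho$ and on the parameters fixed in the statement at hand.

For $q,\tilde q\in L^\infty_+(\Omega)$ we define $A_{q,\tilde q}:L^\infty(\Omega)\to Y$ by
$$\langle(A_{q,\tilde q}h)g,\tilde g\rangle:=\int_\Omega h\,v_q^g\,v_{\tilde q}^{\tilde g}\,ds .$$
Green's formula gives Alessandrini's identity

$$\Lambda_q-\Lambda_{\tilde q}=A_{q,\tilde q}(q-\tilde q). \tag{2.1}$$

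By the energy estimate, $q\mapsto v_q^g$ is bounded and Lipschitz from bounded subsets of $L_+^\infty(\Omega)$ into $H^1(\Omega)$, uniformly for $\|g\|_{H^{1/2}}\le1$. Hence $q\mapsto\Lambda_q$ is Lipschitz on bounded sets, $F'(x)=A_{Lx,Lx}L$, and on bounded subsets of $\mathcal D(F)$

$$\|F(\tilde x)-F(x)-F'(x)(\tilde x-x)\|_Y\le C\|\tilde x-x\|_{\ell^1}^2. \tag{2.2}$$

If $q_n\rightharpoonup^*q$ in $L^\infty_+(\Omega)$, then $v_{q_n}^g\to v_q^g$ in $L^2(\Omega)$ by Rellich's theorem and uniqueness. Moreover $\Lambda_{q_n}\to\Lambda_q$ in $Y$, because products of $H^1$-bounded functions lie in a compact subset of $L^1(\Omega)$. The operator $L$ is weak\*-to-weak\* continuous by the Riemann–Lebesgue lemma. So $\mathcal D(F)$ is weak\* closed, $F$ is sequentially weak\*-to-norm continuous, and (1.2) has minimizers (cf. [5, Proposition 2.4]).

On $\mathbb C^d$ the dot denotes the bilinear product and $|\cdot|$ the Hermitian norm. We call $\zeta$ a *null vector* if $\zeta\cdot\zeta=0$. In that case $|\operatorname{Re}\zeta|=|\zeta|/\sqrt2$. For real $h\in L^\infty(\Omega)$ we write
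$$H(\xi):=\int_\Omega h(s)e^{\xi\cdot s}\,ds,\qquad\xi\in\mathbb C^d.$$

Let $E$ be the Banach algebra of functions on $B$ of the form
$$f(s)=\int_{\mathbb C^d}e^{\eta\cdot s}\,d\mu(\eta),\qquad\|f\|_E:=\inf\int_{\mathbb C^d}e^{\rho|\eta|}\,d|\mu|(\eta)<\infty,$$
where the infimum is over all complex Borel measures $\mu$ representing $f$. We have $|f|\le\|f\|_E$ on $B$, and $|\partial^\beta f|\le C_\beta\|f\|_E$ on $\Omega$. Integrating by parts once in each variable with $|m_i|\ge1$ gives

$$\Big|\int_Qe^{im\cdot s}f(s)\,ds\Big|\le C\|f\|_E\,\kappa(m),\qquad\kappa(m):=\prod_{i=1}^d\frac1{1+|m_i|},\quad m\in\mathbb R^d. \tag{2.3}$$

Cauchy's formula for $\eta\mapsto e^{\eta\cdot s}$ on the torus $|\eta_i|=\beta_i/\rho$ shows that a monomial $s^\beta$ of degree $n$ has $E$-norm at most $C(1+n)^{d/2}\rho^n$. So $E$ contains every function holomorphic in a polydisc $\{\max_i|s_i|<\rho'\}$ with $\rho'>\rho$.

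We use two classes of potentials. Fix an integer $K>\rho/\pi$, and put $\Gamma:=K^{-1}\mathbb Z^d$ and $\nu:=1+\frac1{2d}$. The exponent conjugate to $\nu$ is $2d+1$.

- $\mathcal E_M$ consists of the $q\in E$ with $q\ge0$ on $\Omega$ and $\|q\|_E\le M$.
- $\mathcal P_M$ consists of the real functions $q$, $2\pi K$-periodic in each variable, with $q\ge0$ on $\Omega$, $\|q\|_{L^\infty}\le M$ and Fourier coefficients satisfying $\|\hat q\|_{\ell^\nu(\Gamma)}\le M$.

Since $\kappa\in\ell^\nu(\Gamma)$, (2.3) shows that for $x\in\mathcal D(F)$ the periodic continuation of $Lx$ lies in $\mathcal P_M$ with $M=C\|x\|_{\ell^1}$.

The first lemma divides by a polynomial through averaging over circles, a classical device from the construction of fundamental solutions [18, Section 7.3].

**Lemma 2.2 (right inverse in $E$)** *For $\zeta\in\mathbb C^d\setminus\{0\}$ and $f\in E$, the equation $(\nabla+\zeta)\cdot(\nabla+\zeta)g=f$ has a solution with $\|g\|_E\le C_1|\zeta|^{-1}\|f\|_E$, where $C_1:=8\sqrt d\,e^{13\rho}$.*

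**Proof.** Fix $\eta\in\mathbb C^d$, and put $b:=\sqrt{1+|\eta|}$ and $a:=|\zeta+\eta|/\sqrt d$. Let $i$ be the first index with $|\zeta_i+\eta_i|\ge a$, and let $\mathbf e$ be the $i$-th coordinate vector. Then
$$P(w):=(\zeta+\eta+w\mathbf e)\cdot(\zeta+\eta+w\mathbf e)=(w-w_1)(w-w_2),\qquad|w_1+w_2|\ge2a.$$
One of the circles $|w|=b,3b,5b$ has distance at least $b$ from both roots, and we take the smallest such circle. On it, the larger of $|w-w_1|$ and $|w-w_2|$ is at least $\max\{b,a-5b\}\ge(a+b)/7$. Therefore
$$|P(w)|\ge\frac{a+b^2}7\ge\frac{|\zeta|}{7\sqrt d}.$$
On the same circle,
$$|\eta+w\mathbf e|\le\frac{b^2}2+\frac{|\eta+w\mathbf e|^2}{2b^2}\le|\eta|+13+\frac{\operatorname{Re}(\bar\eta_iw)}{b^2}.$$

Put $\lambda:=\rho\bar\eta_i/b^2$, and let $g_\eta(s)$ be the mean of $e^{-\lambda w}e^{(\eta+w\mathbf e)\cdot s}/P(w)$ over the circle. The mean value property gives $(\nabla+\zeta)\cdot(\nabla+\zeta)g_\eta=e^{\eta\cdot s}$. By the two estimates, the measure defining $g_\eta$ has weighted mass at most $7\sqrt d\,e^{13\rho}e^{\rho|\eta|}/|\zeta|$. All choices are Borel in $\eta$. It remains to integrate $g_\eta$ against a nearly optimal measure representing $f$. □

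**Lemma 2.3 (common majorant)** *For $M>0$ there are $t_0\ge1$ and $C$ with the following property. Let $q,\tilde q$ both lie in $\mathcal P_M$ or both in $\mathcal E_M$. Then there is a nonnegative sequence $b$ with $\|b\|_{\ell^1(\Gamma)}\le C$ such that, for all null vectors with $|\zeta|,|\tilde\zeta|\ge t\ge t_0$, there are $R_j\in E$ with $\|R_j\|_E\le t^{-1/2}b_j$ and*

$$\Big|H(\zeta+\tilde\zeta)+\sum_{j\in\Gamma}\int_\Omega h\,e^{(\zeta+\tilde\zeta+ij)\cdot s}R_j\,ds\Big|\le Ce^{\rho(|\operatorname{Re}\zeta|+|\operatorname{Re}\tilde\zeta|)}\|A_{q,\tilde q}h\|_Y \tag{2.4}$$

*for all real $h\in L^\infty(\Omega)$. The sequence $b$ does not depend on $\zeta,\tilde\zeta,t$. In the case of $\mathcal E_M$ it vanishes for $j\ne0$.*

**Proof.** Let $q\in\mathcal P_M$. Put $r_0^{(0)}=1$ and $r_j^{(0)}=0$ for $j\neq0$, and use Lemma 2.2 to solve successively
$$(\nabla+\zeta+ij)\cdot(\nabla+\zeta+ij)\,r_j^{(n)}=\sum_{l\in\Gamma}\hat q_{j-l}\,r_l^{(n-1)}.$$
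From $|\zeta+ij|\ge|\zeta|/\sqrt2$, $|\zeta+ij|\ge|j|-|\zeta|$ and $|\zeta|\ge1$ we get $|\zeta+ij|^2\ge|\zeta|(1+|j|)/6$. Induction gives
$$\|r_j^{(n)}\|_E\le|\zeta|^{-n/2}(T^nc^{(0)})_j,\qquad(Tc)_j:=\frac{\sqrt6\,C_1}{(1+|j|)^{1/2}}\sum_l|\hat q_{j-l}|\,c_l,$$
where $c^{(0)}$ is the unit sequence at $j=0$. The operator $T$ does not depend on $\zeta$. Since $(1+|j|)^{-1/2}$ belongs to $\ell^{2d+1}(\Gamma)$, the inequalities of Young and Hölder show that $T$ has norm at most $M_1:=CM$ on $\ell^1(\Gamma)$.

Take $t_0:=\max\{1,4M_1^2\}$. Then $r_j:=\sum_{n\ge1}r_j^{(n)}$ satisfies
$$\|r_j\|_E\le t^{-1/2}c_j,\qquad c:=\sum_{n\ge1}t_0^{-(n-1)/2}T^nc^{(0)},\qquad\|c\|_{\ell^1}\le2M_1.$$
The series $r^{(n)}:=\sum_je^{ij\cdot s}r_j^{(n)}$ converges uniformly on $B$. The Fourier series of $q$ converges in $L^2(B)$ with bounded partial sums, so dominated convergence in $l$ gives $(\nabla+\zeta)\cdot(\nabla+\zeta)r^{(n)}=qr^{(n-1)}$ in the sense of distributions. Consequently
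$$v:=e^{\zeta\cdot s}\Big(1+\sum_je^{ij\cdot s}r_j\Big)$$
solves $\Delta v=qv$ in $B$, and $|v|\le2e^{\rho|\operatorname{Re}\zeta|}$. Interior regularity gives $\|v\|_{H^1(\Omega)}\le Ce^{\rho|\operatorname{Re}\zeta|}$.

For $q\in\mathcal E_M$ we solve $(\nabla+\zeta)\cdot(\nabla+\zeta)r^{(n)}=qr^{(n-1)}$ directly in $E$. Then $\|r^{(n)}\|_E\le(C_1M/|\zeta|)^n$, and for large $t_0$ we obtain the same conclusions with only the term $j=0$ present.

Construct $\tilde v$ and $\tilde c$ from $\tilde q$ and $\tilde\zeta$ in the same way. Then $v\tilde v=e^{(\zeta+\tilde\zeta)\cdot s}(1+\sum_je^{ij\cdot s}R_j)$, and the bound on $R_j$ holds with $b:=c+\tilde c+c*\tilde c$. Splitting $v$ and $\tilde v$ into real and imaginary parts gives $|\int_\Omega hv\tilde v|\le C\|A_{q,\tilde q}h\|_Y\|v\|_{H^1}\|\tilde v\|_{H^1}$, which is (2.4). □

For $t\ge1$ we call $\xi\in\mathbb C^d$ *$t$-admissible* if $\xi=\zeta+\tilde\zeta$ with null vectors satisfying $|\zeta|,|\tilde\zeta|\ge t$ and $|\operatorname{Re}\zeta|+|\operatorname{Re}\tilde\zeta|\le|\xi|+2t$.

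**Lemma 2.4 (maximum principle in the frequency)** *Let $H$ be entire on $\mathbb C^d$, and let $\Phi$ be a real $C^2$-function on $\mathbb C^d=\mathbb R^{2d}$ whose Hessian is at most $t^{-2}$ times the identity. Then*
$$\sup_{\mathbb C^d}e^{-\Phi}|H|\le e^{50}\sup\{e^{-\Phi(\xi)}|H(\xi)|:\xi\text{ is }t\text{-admissible}\}.$$

**Proof.** Note that $|\operatorname{Re}\zeta|+|\operatorname{Re}\tilde\zeta|\le(|\zeta|^2+|\tilde\zeta|^2)^{1/2}$ for null vectors.

For $d\ge3$ we show that every $\xi$ is admissible. Consider the algebraic set
$$\{\eta\in\mathbb C^d:\eta\cdot\xi=0,\ \eta\cdot\eta=-\xi\cdot\xi/4\}.$$
It contains a point of norm at most $|\xi|/2$, namely a complex multiple of a real unit vector orthogonal to $\operatorname{Re}\xi$ and $\operatorname{Im}\xi$. An irreducible component through this point has positive dimension, so it is connected and unbounded. It therefore contains an $\eta$ with $|\eta|=|\xi|/2+t$. The null vectors $\xi/2\pm\eta$ have norms at least $t$, and their squared norms add up to $|\xi|^2/2+2|\eta|^2\le(|\xi|+2t)^2$.

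For $d=2$ the orthogonal decomposition
$$\xi=\tfrac12(\xi_1-i\xi_2)(1,i)+\tfrac12(\xi_1+i\xi_2)(1,-i)$$
shows that $\xi$ is admissible if $|\xi_1\pm i\xi_2|\ge2t$ for both signs. For arbitrary $\xi$, one of the circles $|w|=2t,6t,10t$ has distance at least $2t$ from both points $-(\xi_1\pm i\xi_2)$. On this circle $\xi+(w,0)$ is admissible, and Taylor's formula gives
$$\Phi(\xi+(w,0))\le\Phi(\xi)+\operatorname{Re}(\lambda w)+50$$
for some $\lambda\in\mathbb C$ independent of $w$. Now apply the maximum principle to $w\mapsto e^{-\lambda w}H(\xi+(w,0))$. □

Part (i) of the next lemma is the completeness of products of solutions, known from the methods of [25] and [6]. We include it because one argument proves both parts.

**Lemma 2.5 (products of solutions)** *Let $M>0$.*

*(i) If $q,\tilde q\in\mathcal P_M$, then $A_{q,\tilde q}$ is injective.*

*(ii) There is $C$ such that for all $q,\tilde q\in\mathcal E_M$, all $\psi\in E$ and all real $h\in L^\infty(\Omega)$,*

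$$\Big|\int_\Omega h\psi\,ds\Big|\le C\|\psi\|_E\,\|A_{q,\tilde q}h\|_Y. \tag{2.5}$$

**Proof.** In case (i) assume $A_{q,\tilde q}h=0$ and put $\Pi\xi:=\operatorname{Re}\xi$. In case (ii) put $\Pi\xi:=\xi$. For $t\ge t_0$ the weight
$$\Phi(\xi):=\rho\,(\rho^2t^4+|\Pi\xi|^2)^{1/2}$$
satisfies the hypothesis of Lemma 2.4, and $m:=\sup e^{-\Phi}|H|\le\|h\|_{L^1}$ is finite. In both cases $\Phi(\xi+ij+\eta)\le\Phi(\xi)+\rho|\eta|$ whenever $b_j\ne0$. Representing $R_j$ by a measure, we find
$$\Big|\int_\Omega h\,e^{(\xi+ij)\cdot s}R_j\,ds\Big|\le m\,e^{\Phi(\xi)}\|R_j\|_E.$$
Hence (2.4) gives, at every $t$-admissible $\xi$,
$$e^{-\Phi(\xi)}|H(\xi)|\le Ct^{-1/2}m+Ce^{2\rho t}\|A_{q,\tilde q}h\|_Y,$$
with $C$ independent of $t$. Here we used that the data term vanishes in case (i) and that $\Phi(\xi)\ge\rho|\xi|$ in case (ii).

Fix $t$ so large that $e^{50}Ct^{-1/2}\le1/2$. Lemma 2.4 then yields $m\le C\|A_{q,\tilde q}h\|_Y$. In case (i) this means $H=0$, so $h=0$. In case (ii) we get $|H(\xi)|\le Ce^{\rho|\xi|}\|A_{q,\tilde q}h\|_Y$, and integration against a measure representing $\psi$ gives (2.5). □

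The last lemma takes the place of both (1.3) and (1.4). It says that all Fourier coefficients are controlled by the data, up to defects whose *sum* is small.

**Lemma 2.6 (defect estimate in ℓ¹)** *For $M,\varepsilon>0$ there is $C\ge1$ such that, for all $q,\tilde q\in\mathcal P_M$ and all real functions $h=\mathbf 1_Q\sum_{l\in\mathbb Z^d}h_le^{il\cdot s}$ with summable coefficients,*

$$\sum_{k\in\mathbb Z^d}\Big(|H(ik)|-Ce^{\rho|k|}\|A_{q,\tilde q}h\|_Y\Big)_+\le\varepsilon\sum_l|h_l|. \tag{2.6}$$

**Proof.** We may assume $\sum_l|h_l|=1$. For $|k|\ge\sqrt2\,t_0$ choose a real vector $k^\perp$ orthogonal to $k$ with $|k^\perp|=|k|$. Apply Lemma 2.3 to Calderón's null vectors $(ik\pm k^\perp)/2$, with $t=|k|/\sqrt2$. Together with (2.3) this gives
$$|H(ik)|\le Ce^{\rho|k|}\|A_{q,\tilde q}h\|_Y+C|k|^{-1/2}\sum_{j,l}b_j\,|h_l|\,\kappa(k+j+l).$$
By Hölder's inequality we have, uniformly in $m\in\Gamma$,
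$$\sum_{|k|>N}|k|^{-1/2}\kappa(k+m)\le\Big(\sum_{|k|>N}|k|^{-d-1/2}\Big)^{1/(2d+1)}\|\kappa\|_{\ell^\nu(\Gamma)},$$
and this tends to zero as $N\to\infty$. Because $b$ does not depend on $k$, we can sum over $k$ first. So there is $N=N(M,\varepsilon)$ such that the terms with $|k|>N$ contribute at most $\varepsilon/2$ to (2.6).

Suppose that no constant $C$ makes the contribution of $|k|\le N$ at most $\varepsilon/2$. Then there are $q_n,\tilde q_n\in\mathcal P_M$ and normalized functions $h^{(n)}$, with transforms $H_n$, such that
$$\sum_{|k|\le N}\big(|H_n(ik)|-n\|A_{q_n,\tilde q_n}h^{(n)}\|_Y\big)_+>\varepsilon/2.$$
Since $|H_n(ik)|\le\pi^d$, it follows that $\|A_{q_n,\tilde q_n}h^{(n)}\|_Y\le\pi^d/n$. Pass to a subsequence along which $q_n,\tilde q_n,h^{(n)}$ converge weak\* in $L^\infty$ to $q,\tilde q,h$. By Fatou's lemma $q,\tilde q\in\mathcal P_M$. Also $\sum_{|k|\le N}|H(ik)|\ge\varepsilon/2$, so $h\ne0$. Solutions with fixed traces converge in $L^2(\Omega)$, so their products converge in $L^1(\Omega)$ and $A_{q,\tilde q}h=0$. This contradicts Lemma 2.5 (i). □

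## 3 Convergence rates and examples

We choose $\alpha$ by the sequential discrepancy principle (cf. [5, 16]). Fix $\tau>1$, $0<\theta<1$ and $\alpha_0>0$, and select any minimizer of (1.2) for each $\alpha_j:=\theta^j\alpha_0$, $j\ge0$.

**Definition 3.1 (sequential discrepancy principle)** *The parameter $\alpha(\delta,y^\delta)$ is the first $\alpha_j$ for which $\|F(x_{\alpha_j}^\delta)-y^\delta\|_Y\le\tau\delta$.*

Such an index always exists, because $\|F(x_\alpha^\delta)-y^\delta\|_Y^p\le\delta^p+p\alpha\|x^\dagger\|_{\ell^1}$.

**Theorem 3.2** *Let Assumption 2.1 hold and let $R>0$. There is a constant $C$, depending only on $\Omega,Q,\rho,R,p,\tau,\theta,\alpha_0$, such that the following holds for every $x^\dagger\in\mathcal D(F)$ with $\|x^\dagger\|_{\ell^1}\le R$. With*
$$\varphi(t):=\sum_k\min\{|x_k^\dagger|,\,e^{\rho|k|}t\}$$
*we have the variational inequality*

$$\tfrac12\|x-x^\dagger\|_{\ell^1}\le\|x\|_{\ell^1}-\|x^\dagger\|_{\ell^1}+C\varphi(\|F(x)-F(x^\dagger)\|_Y)\qquad\text{for all }x\in\mathcal D(F). \tag{3.1}$$

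*For all $\delta>0$ and all $y^\delta$ with $\|y^\delta-F(x^\dagger)\|_Y\le\delta$ we have*

$$\|x^\delta_{\alpha(\delta,y^\delta)}-x^\dagger\|_{\ell^1}\le C\big(\varphi(\delta)+\delta^p\big). \tag{3.2}$$

*In particular, (1.5) holds if $x^\dagger\neq0$.*

**Proof.** The function $\varphi$ is concave and nondecreasing. It tends to zero as $t\to0$, and $\varphi(\lambda t)\le\lambda\varphi(t)$ for $\lambda\ge1$.

If $\|x\|_{\ell^1}>3R$, then (3.1) follows from the triangle inequality. Otherwise $Lx$ and $Lx^\dagger$ belong to $\mathcal P_M$ with $M=CR$. Put $z:=x-x^\dagger$, $h:=Lz$ and $D:=\|F(x)-F(x^\dagger)\|_Y$. By (2.1), $D=\|A_{Lx,Lx^\dagger}h\|_Y$. Writing the cosines as exponentials, we obtain a representation of $h$ with $\sum_l|h_l|\le\|z\|_{\ell^1}$, and orthogonality gives
$$|z_k|\le\pi^{-d}\sum_{k'}|H(ik')|.$$
Here $k'$ runs over the at most $2^d$ distinct vectors that arise from $k$ by changes of sign. Lemma 2.6 with $\varepsilon=1/4$ therefore yields

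$$\sum_k(|z_k|-\gamma_kD)_+\le\tfrac14\|z\|_{\ell^1},\qquad\gamma_k:=Ce^{\rho|k|}. \tag{3.3}$$

For every $k$ we have
$$|z_k|-|x_k|+|x_k^\dagger|\le2\min\{|x_k^\dagger|,|z_k|\}\le2\min\{|x_k^\dagger|,\gamma_kD\}+2(|z_k|-\gamma_kD)_+.$$
Summing over $k$ and using (3.3) proves (3.1).

The step from (3.1) to (3.2) follows [16]. We include it to show that the constant is uniform. Let $\alpha=\alpha_j$ be the chosen parameter. Minimality and (3.1) give
$$\tfrac12\|x_\alpha^\delta-x^\dagger\|_{\ell^1}\le\frac{\delta^p}{p\alpha}+C\varphi((\tau+1)\delta).$$
For $j=0$ this is (3.2). For $j\ge1$, the minimizer $x'$ belonging to $\alpha/\theta$ has residual $r:=\|F(x')-y^\delta\|_Y>\tau\delta$. Minimality of $x'$ and (3.1) imply
$$(1-\tau^{-p})\,r\,\delta^{p-1}\le r^p-\delta^p\le\frac{p\alpha}\theta\big(\|x^\dagger\|_{\ell^1}-\|x'\|_{\ell^1}\big)\le C\alpha\varphi(2r)\le2C\alpha\,\frac r\delta\,\varphi(\delta).$$
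Thus $\delta^p/\alpha\le C\varphi(\delta)$, and (3.2) follows. Finally, if $x^\dagger\ne0$, then $\varphi(\delta)\ge\delta$ for small $\delta$. □

Write $\operatorname{tail}_N(x):=\sum_{|k|>N}|x_k|$. A slightly smaller radius than $\rho$ is still admissible, and using it absorbs the number of indices with $|k|\le N$. So for $0<\delta\le1$ we obtain

$$\|x^\delta_{\alpha(\delta,y^\delta)}-x^\dagger\|_{\ell^1}\le C\inf_{N\in\mathbb N_0}\big(\operatorname{tail}_N(x^\dagger)+e^{\rho N}\delta\big). \tag{3.4}$$

This has the form of the rate in [5], with $\sigma(t)=t$ and with $e^{\rho N}$ in place of the sum of the $\|f_k\|_{Y^*}$.

To see that (3.4) is sharp, let $\omega:\mathbb N_0\to(0,1/2]$ be nonincreasing with limit zero, and put
$$\mathcal X_\omega:=\{x\in\mathcal D(F):\|x\|_{\ell^1}\le2,\ \operatorname{tail}_N(x)\le\omega(N)\text{ for all }N\},$$
$$\Psi_\lambda(\delta):=\sup_{N\in\mathbb N_0}\min\{\omega(N),e^{\lambda N}\delta\}.$$
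The *worst-case error* of a method is the supremum of its $\ell^1$-error over $x^\dagger\in\mathcal X_\omega$ and $\|y^\delta-F(x^\dagger)\|_Y\le\delta$.

**Theorem 3.3** *Under Assumption 2.1 there are $c,C>0$, independent of $\omega$, such that for $0<\delta<\omega(0)$ the following holds. The worst-case error of ℓ¹-regularization with Definition 3.1 is at most $C\Psi_\rho(\delta)$. The worst-case error of every map from $Y$ to $\ell^1$ is at least $C^{-1}\Psi_c(\delta)$.*

**Proof.** Let $N\ge1$ be the first index with $\omega(N)\le e^{\rho N}\delta$. Then $e^{\rho(N-1)}\delta\le\Psi_\rho(\delta)$, and (3.4) gives the upper bound.

For the lower bound we show that for every $N\in\mathbb N_0$ and $0<\varepsilon\le1/2$ there is $z$, supported in $|k|\le N$, with

$$\|z\|_{\ell^1}=\varepsilon,\qquad\|F(e_0+z)-F(e_0-z)\|_Y\le Ce^{-cN}\varepsilon, \tag{3.5}$$

where $C\ge1$. This suffices. For $\varepsilon=C^{-1}\min\{\omega(N),e^{cN}\delta\}$ both elements $e_0\pm z$ lie in $\mathcal X_\omega$ and are compatible with the data $F(e_0+z)$. Every method then has error at least $\varepsilon$ at one of them.

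We prove (3.5) with radial potentials, in the spirit of [23]. Let $r$ denote the distance from the centre of $Q$, and $B_r$ the concentric balls. Fix an integer $J>d+3$ with $4J(\sin1)^{J-d-3}\le5/12$. Let $V_n$ be the $(n+1)$-dimensional space of functions
$$f=\Big(\frac{\sin r}r\Big)^{Jn}P(r^2),\qquad P\text{ a real polynomial},\ \deg P\le n.$$
Put $m:=\max_{r\le J^{-1/2}}|P(r^2)|$. Bernoulli's inequality gives $\|f\|_{L^\infty(B_1)}\ge(5/6)^nm$. For $r\ge1$ we have Chebyshev's bound $|P(r^2)|\le m(4Jr^2)^n$, and $|\sin r/r|\le\min\{\sin1,1/r\}$. Hence
$$|f|\le2^{-n}r^{-d-1}\|f\|_{L^\infty(B_1)}\qquad\text{for }r\ge1.$$

By the Paley–Wiener theorem the Fourier transform of $f$ is supported in the ball of radius $Jn$. So the $\pi\mathbb Z^d$-periodization of $f$ is a trigonometric polynomial, and it is even in each variable $s_i-s_i^0$. On $Q$ it equals $Lz$, where $z$ depends linearly on $f$ and is supported in $|k|\le Jn$. The decay of $f$ gives

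$$\|Lz-f\mathbf 1_{B_1}\|_{L^\infty(\Omega)}\le C2^{-n}\|f\|_{L^\infty(B_1)}. \tag{3.6}$$

For $n$ larger than some $n_0$ it follows that $\|f\|_{L^\infty(B_1)}\le2\|z\|_{\ell^1}$. Then $f\mapsto\|z\|_{\ell^1}$ is a norm on $V_n$, and on its sphere of radius $\varepsilon$ the potentials $q_f:=\mathbf 1_Q+f\mathbf 1_{B_1}$ are nonnegative.

In $B_{3/2}\subset Q$ the potential $q_f$ is radial. The component $v^l$ of spherical degree $l$ of any solution therefore has the radial factor $r^lw_l(r)$, where
$$(r^{2l+d-1}w_l')'=r^{2l+d-1}q_fw_l,\qquad w_l(0)=1.$$
Thus $w_l$ is positive and nondecreasing, which implies $\|v^l\|_{L^2(B_1)}\le(2/3)^l\|v^l\|_{L^2(B_{3/2})}$. The numbers $\lambda_l(f):=l+w_l'(1)/w_l(1)$ depend continuously on $f$. By the Borsuk–Ulam theorem there is $f$ on the sphere with $\lambda_l(f)=\lambda_l(-f)$ for $l=0,\dots,n-1$.

Let $v_\pm$ be solutions in $\Omega$ for the potentials $q_{\pm f}$. By Green's formula,
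$$\int_\Omega(q_f-q_{-f})v_+v_-=2\sum_l\int_{B_1}fv_+^lv_-^l,\qquad2\int_{B_1}fv_+^lv_-^l=(\lambda_l(f)-\lambda_l(-f))\int_{\partial B_1}v_+^lv_-^l.$$
The terms with $l<n$ vanish. The others add up to at most $4\varepsilon(4/9)^n\|v_+\|_{L^2}\|v_-\|_{L^2}$ in absolute value. Hence $\|\Lambda_{q_f}-\Lambda_{q_{-f}}\|_Y\le C(4/9)^n\varepsilon$. By (3.6) and the Lipschitz continuity of $q\mapsto\Lambda_q$, we get $\|F(e_0+z)-F(e_0-z)\|_Y\le C2^{-n}\varepsilon$.

Taking $n=\lfloor N/J\rfloor$ proves (3.5) with $c=(\log2)/J$ for large $N$. For the finitely many remaining $N$ we take $z=\varepsilon e_0$. □

**Remark 3.4** Lemma 2.6 also gives conditional stability. Let $q,\tilde q\in\mathcal P_M$, and suppose that on $\Omega$ their difference is $\mathbf 1_Q\sum_{l\in2\mathbb Z^d}h_le^{il\cdot s}$ with summable coefficients. Then $H(-il)=\pi^dh_l$, and (2.6) with $\varepsilon=1/2$ yields
$$\sum_l|h_l|\le C\sum_l\min\{|h_l|,\,e^{\rho|l|}\|\Lambda_q-\Lambda_{\tilde q}\|_Y\}.$$
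For periodic real-analytic differences with a given exponential bound on the $h_l$, this is Hölder stability in the supremum norm. For differences of degree $N$ it is Lipschitz stability with constant $Ce^{\rho N}$, again after decreasing the radius. This improves the estimates of [22] and [1] quoted in the introduction, and it includes $d=2$. Those papers, however, allow bounded potentials outside $\mathcal P_M$.

**Example 3.5 (linear and Hölder rates)** If $x^\dagger$ is sparse, then (3.2) gives the rate $O(\delta)$. If $\operatorname{tail}_N(x^\dagger)\le K_1e^{-aN}$ with some $a>0$, then (3.4) gives

$$\|x^\delta_{\alpha(\delta,y^\delta)}-x^\dagger\|_{\ell^1}=O\big(\delta^{a/(a+\rho)}\big). \tag{3.7}$$

By Theorem 3.3, no method has an exponent larger than $a/(a+c)$ on the class with $\omega(N)=\frac12e^{-aN}$. □

**Example 3.6 (other decay laws)** Let $\operatorname{tail}_N(x^\dagger)\le K_1\exp(-N^\gamma)$. For $\gamma>1$, (3.4) gives the almost linear rate $\delta\exp(C(\log(1/\delta))^{1/\gamma})$. For $0<\gamma<1$ it gives the rate $\exp(-c'(\log(1/\delta))^\gamma)$ with some $c'>0$. Polynomial decay $\operatorname{tail}_N(x^\dagger)\le K_1(1+N)^{-\mu}$ leads to the rate $(\log(1/\delta))^{-\mu}$, which is order optimal by Theorem 3.3. □

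## 4 The smoothness condition and analyticity

For $q\in L^\infty_+(\Omega)$ and $f\in Y^*$ consider the functional $h\mapsto\langle f,A_{q,q}h\rangle$. Each $A_{q,q}h$ is a compact operator, and the restriction of $f$ to the compact operators is given by a trace class operator. So the functional is integration against

$$\psi=\sum_{n=1}^\infty v_nw_n,\qquad\sum_{n=1}^\infty\|v_n\|_{H^1(\Omega)}\|w_n\|_{H^1(\Omega)}<\infty, \tag{4.1}$$

where $v_n,w_n$ are real solutions of $\Delta v=qv$. We denote the space of these functions $\psi$ by $\mathcal R(q)$. It is the range of the adjoint of the linearized problem, and it does not depend on a basis.

**Theorem 4.1** *Let Items (a) and (b) of Assumption 2.1 hold, and let $q\in L^\infty_+(\Omega)$.*

*(i) If some $\psi\in\mathcal R(q)$ is real-analytic and has no zeros on an open set $U\subseteq\Omega$, then $q$ and all elements of $\mathcal R(q)$ are real-analytic on $U$.*

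*(ii) If $q\in\mathcal E_M$, then every real $\psi\in E$ belongs to $\mathcal R(q)$, with a source element satisfying $\|f\|_{Y^*}\le C\|\psi\|_E$. Here $C$ depends only on $\Omega,\rho,M$.*

The first step of the proof of (i) is familiar for finite sums of squares, where $\sum v_n^2=1$ defines a harmonic map into a sphere (see, e.g., [21]). Our sum is infinite and indefinite. We obtain analyticity from the parameter trick of [3, 10], applied to the potential.

**Proof.** Part (ii) follows from (2.5) with $\tilde q=q$ and the Hahn–Banach theorem.

For (i), write $\psi$ as in (4.1). Interior estimates [14] bound the local $H^2$- and $C^{1,1/2}$-norms of every solution by its $L^2(\Omega)$-norm. We may therefore apply the Laplacian termwise, and obtain

$$2\psi q=\Delta\psi-2\sum_n\nabla v_n\cdot\nabla w_n\qquad\text{a.e. in }U. \tag{4.2}$$

Hence $q$ has a representative in $C^{0,1/2}_{\rm loc}(U)$. If $q\in C^{m,1/2}_{\rm loc}(U)$, the Schauder estimates bound the local $C^{m+2,1/2}$-norms of the solutions, and (4.2) gives $q\in C_{\rm loc}^{m+1,1/2}(U)$. So $q$ is smooth in $U$, and the summability in (4.1) holds in every local $C^m$-norm.

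Fix $s_*\in U$ and a closed ball $D\subset U$ of radius $r$ around $s_*$. Let $\chi$ be smooth and supported in the interior of $D$, with $\chi(s_*)=1$. For small $b\in\mathbb R^d$ the map $\Theta_b(s):=s+\chi(s)b$ is a diffeomorphism of $D$. Define $\nabla_b$ and $\Delta_b$ by
$$\nabla_b(v\circ\Theta_b)=(\nabla v)\circ\Theta_b,\qquad\Delta_b(v\circ\Theta_b)=(\Delta v)\circ\Theta_b.$$
Their coefficients are analytic in $b$ with values in every $C^m(D)$. By the analyticity of $\psi$, the same holds for $\psi\circ\Theta_b$ and $(\Delta\psi)\circ\Theta_b$.

Put $X_0:=C^{0,1/2}(D)$ and $X_2:=C^{2,1/2}(D)$. For $(b,g)$ near $(0,q)$ in $\mathbb R^d\times X_0$ and $v\in X_2$, let $S(b,g)v$ solve $(\Delta_b-g)\tilde v=0$ in $D$ with $\tilde v=v$ on $\partial D$. Since $q\ge0$ and operator inversion is analytic, $S$ is well defined and analytic with values in $\mathcal L(X_2)$. Consider
$$\mathcal G(b,g):=2(\psi\circ\Theta_b)\,g+2\sum_n\nabla_bS(b,g)v_n\cdot\nabla_bS(b,g)w_n-(\Delta\psi)\circ\Theta_b.$$
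Because $\sum_n\|v_n\|_{X_2}\|w_n\|_{X_2}<\infty$, the sums $\sum_n\partial_i(Sv_n)\,\partial_j(S'w_n)$ are bounded bilinear maps of $(S,S')\in\mathcal L(X_2)^2$ into $X_0$. So $\mathcal G$ is analytic with values in $X_0$. Every solution $v$ in $\Omega$ satisfies $S(b,q\circ\Theta_b)v=v\circ\Theta_b$. Hence (4.2) shows that $\mathcal G(b,q\circ\Theta_b)=0$.

The derivative with respect to $g$ at $(0,q)$ is
$$\dot g\mapsto2\psi\dot g+2\sum_n(\nabla\dot v_n\cdot\nabla w_n+\nabla v_n\cdot\nabla\dot w_n),$$
where $(\Delta-q)\dot v_n=\dot gv_n$ in $D$ and $\dot v_n=0$ on $\partial D$, and likewise for $\dot w_n$. The sum maps $X_0$ boundedly into $C^{1,1/2}(D)$, so it is a compact operator on $X_0$. The energy estimate and Poincaré's inequality give
$$\|\nabla\dot v_n\|_{L^2(D)}\le Cr\,\|v_n\|_{L^\infty(D)}\|\dot g\|_{L^2(D)}.$$
The sum therefore has $L^2(D)$-norm at most $Cr\|\dot g\|_{L^2(D)}$, with $C$ independent of $r$ for small $r$. We fix $r$ so small that $Cr<\min_D|\psi|$. Then the derivative is injective, and by the Fredholm alternative it is invertible on $X_0$.

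By the analytic implicit function theorem [9, Section 15], the zeros of $\mathcal G$ near $(0,q)$ form the graph of an analytic map $b\mapsto g(b)$. As $q$ is smooth, $b\mapsto q\circ\Theta_b$ is continuous into $X_0$, so it coincides with $g(b)$ for small $b$. Evaluation at $s_*$ shows that $b\mapsto q(s_*+b)$ is analytic. For any other element $\tilde\psi=\sum\tilde v_n\tilde w_n$ of $\mathcal R(q)$, the function
$$\tilde\psi\circ\Theta_b=\sum_nS(b,g(b))\tilde v_n\;S(b,g(b))\tilde w_n$$
is analytic in $b$ as well, and evaluation at $s_*$ completes the proof. □

Locally the two parts give an equivalence. A nonnegative bounded potential is real-analytic near a point *if and only if* the constant $1$ has a representation (4.1) on some ball around that point. For the "only if" part, choose the ball and $\rho$ so small that $q\in E$. In the setting of [5] we obtain the following.

**Corollary 4.2** *Let Assumption 2.1 hold, and let $x^\dagger\in\mathcal D(F)$ and $q^\dagger:=Lx^\dagger$.*

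*(i) If (1.3) holds for one index $k$, then $q^\dagger$ is real-analytic on $\{s\in Q:u_k(s)\ne0\}$. In particular, (1.3) for $k=0$ implies that $q^\dagger$ is real-analytic on $Q$.*

*(ii) If $\Omega=Q$ and $q^\dagger\in E$, then (1.3) holds for all $k$, with $\|f_k\|_{Y^*}\le Ce^{\rho|k|}$ and $C$ depending on $\|q^\dagger\|_E$. This applies whenever $\sum_k|x_k^\dagger|e^{\rho|k|}<\infty$.*

**Proof.** The cosines are orthogonal and total in $L^1(Q)$. So (1.3) for the index $k$ says that some $\psi\in\mathcal R(q^\dagger)$ equals $u_k/\|u_k\|_{L^2}^2$ on $Q$. The cosine product defining $u_k$ has $E$-norm at most $e^{\rho|k|}$. Now apply Theorem 4.1. □

**Remark 4.3** For other bases the condition can be empty. Suppose that the span of the dual system contains the constant $1$ and a nonzero function vanishing on a nonempty open subset of $\Omega$. This is so for the Haar basis on a cube, and for boundary-adapted compactly supported wavelets whose duals reproduce constants. Then there is no $q\in L_+^\infty(\Omega)$ for which all dual functions lie in $\mathcal R(q)$, because by Theorem 4.1 (i) they would all be real-analytic on $\Omega$.

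**Example 4.4 (stable components)** By (2.1) and (2.5), on every domain as in Assumption 2.1 (a),

$$\Big|\int_\Omega(q-\tilde q)\,e^{ik\cdot s}\,ds\Big|\le Ce^{\rho|k|}\|\Lambda_q-\Lambda_{\tilde q}\|_Y\qquad\text{for all }q,\tilde q\in\mathcal E_M,\ k\in\mathbb R^d. \tag{4.3}$$

So each Fourier mode is Lipschitz stable on the infinite-dimensional class $\mathcal E_M$.

The regularized solutions inherit this property, although they are not constrained to lie in $\mathcal E_M$. Let $\Omega=Q$ and $\sum_k|x_k^\dagger|e^{\rho|k|}<\infty$. By (3.7) the error $z:=x^\delta_{\alpha(\delta,y^\delta)}-x^\dagger$ satisfies $\|z\|_{\ell^1}=O(\delta^{1/2})$. Corollary 4.2 (ii) and (2.2) then give, for $\delta\le1$,
$$|z_k|\le\|f_k\|_{Y^*}\big((\tau+1)\delta+C\|z\|_{\ell^1}^2\big)\le Ce^{\rho|k|}\delta.$$
Every single component thus converges at the rate of a well-posed problem. □

**Example 4.5 (the condition fails for every index)** For $0<\gamma<1$ let
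$$q^\dagger:=\mathbf 1_Q\Big(1+\varepsilon\sum_{n\ge1}\exp(-2^{\gamma n})\cos\big(2^n(s_1-s_1^0)\big)\Big),$$
where $\varepsilon>0$ is so small that $q^\dagger\ge1/2$ on $Q$. By Hadamard's gap theorem this function is nowhere analytic in $Q$, so (1.3) fails for every $k$. Nevertheless $\operatorname{tail}_N(x^\dagger)\le K_1\exp(-N^\gamma)$, and Example 3.6 provides a rate faster than every power of $1/\log(1/\delta)$.

At this potential no component is Lipschitz stable. Suppose that $|x_k-x_k^\dagger|\le C\|F(x)-F(x^\dagger)\|_Y$ for all $x$ near $x^\dagger$ with $x-x^\dagger$ sparse. Differentiation gives $|z_k|\le C\|F'(x^\dagger)z\|_Y$ for all sparse $z$, hence for all $z\in\ell^1$. The Hahn–Banach theorem then gives (1.3) for this $k$, a contradiction.

For $\Omega=Q$, the decay law $\exp(-N^\gamma)$ therefore guarantees (1.3) when $\gamma>1$ and does not guarantee it when $\gamma<1$. □

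## 5 Conclusions

For the Calderón problem with nonnegative potentials in the cosine basis of a cube, ℓ¹-regularization needs neither (1.3) nor (1.4). Its rate is bounded in terms of the decay of the solution alone, and on decay classes it is optimal up to the constant in the exponent. Condition (1.3) is much more restrictive than the rates it was designed to give, since it forces real analyticity.

Several questions remain. Our constants $c$ and $\rho$ differ, so the exact Hölder exponent in Example 3.5 is not determined. The constant in Lemma 2.6 comes in part from a compactness argument and is not explicit. Theorem 4.1 does not identify the precise complex domain to which the potential must extend for (1.3) to hold. Finally, our results concern global minimizers of (1.2) and the Schrödinger equation. We have not proved corresponding rates for the conductivity equation or for wavelet bases.
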